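# A Short Proof of the Sample Bound for Sparse Graphical Models from Truncated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharyya, Desai, Nagarajan and Panageas showed that a Gaussian whose precision matrix has $s$ non-zero entries can be learned to accuracy $\varepsilon$ from $\tilde O(s/\varepsilon^2)$ samples truncated to an arbitrary set of constant mass. We give a short, self-contained proof. It uses one Gaussian integral, evaluated at real and at imaginary arguments, and a union bound. The resulting sample bound is $O(s\log(2d)/\varepsilon^2)$ in dimension $d$, with no dependence on the mean or the condition number. The same two lemmas also handle the graphical Lasso and support recovery in truncated linear regression.

## 1 Introduction

A Gaussian graphical model $\mathcal N(\mu,\Sigma)$ is sparse when its precision matrix $\Theta=\Sigma^{-1}$ has a small number $\mathrm{nz}(\Theta)$ of non-zero entries. Its samples are *truncated* to $S\subseteq\mathbb R^d$ when draws outside $S$ are discarded without record.

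Daskalakis, Gouleakis, Tzamos and Zampetakis [3] learned a general Gaussian from $\tilde O(d^2/\varepsilon^2)$ truncated samples, given a membership oracle for $S$. The main theorem of Bhattacharyya, Desai, Nagarajan and Panageas [1, Theorem 1.1] replaces $d^2$ by $\mathrm{nz}(\Theta)$. This paper proves that theorem from first principles.

**Statement of the results.** Throughout, $\varepsilon,\delta\in(0,1]$ and $C$ is an absolute constant.

**Theorem 1.1 (Frobenius norm).** *Let $S$ be a measurable set of mass at least $\alpha>0$ under $\mathcal N(\mu^*,\Sigma^*)$, and let $\mathrm{nz}(\Sigma^{*-1})\le s$. Draw*
$$n\ge C\,\frac{s\log(2d)+\log(1/\delta)}{\alpha^9\varepsilon^2}$$
*independent truncated samples. With probability at least $1-\delta$, the truncated likelihood attains its maximum over $\{(\mu,\Sigma):\mathrm{nz}(\Sigma^{-1})\le s\}$, and every maximizer $(\tilde\mu,\tilde\Sigma)$ satisfies*
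$$\|I-\Sigma^{*-1/2}\tilde\Sigma\,\Sigma^{*-1/2}\|_F\le\varepsilon,\qquad \|\Sigma^{*-1/2}(\mu^*-\tilde\mu)\|_2\le\varepsilon. \tag{1.1}$$

Taking $s=\mathrm{nz}(\Sigma^{*-1})$, $\delta=0.01$ and constant $\alpha$ gives [1, Theorem 1.1]. As in [1], the estimator is told $s$, and no running time is claimed.

The estimator used in [1] is the convex graphical Lasso. Its analysis there rests on a curvature constant of the form $\alpha^{\mathrm{poly}(1/\alpha)}\lambda_{\min}(\Sigma^*)$, so the constants it yields depend on $\Sigma^*$. Our argument covers this estimator too. Write $l_n$ for the average negative log-likelihood.

**Proposition 1.2 (Graphical Lasso).** *In the same setting, suppose $aI\preceq\Sigma^*\preceq\kappa aI$ and $n\ge C\kappa^2s\log(2d/\delta)/(\alpha^9\varepsilon^2)$. Put $\lambda=10^{-6}a\alpha^4\varepsilon/(3\sqrt s)$. With probability at least $1-\delta$, the function $L_n=l_n+\lambda\sum_{i\ne j}|\Theta_{ij}|$ has a minimizer, and every minimizer satisfies (1.1).*

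The second, informal theorem of [1] is another by-product. Section 4 gives the precise statement.

**Theorem 1.3 (Linear regression, informal).** *Under the survival, eigenvalue, incoherence and normalization assumptions of [1], $O(k^2\log d)$ truncated samples suffice to find all large coordinates of a $k$-sparse regression vector, with no false inclusions.*

**Our techniques.** The proof in [1] imports local strong convexity from [3]. That result needs the Carbery–Wright inequality [2] and a lower bound on the mass of $S$ at all nearby parameters. The proof then establishes a cone condition, localizes the minimizer, and applies separate concentration results for means and covariances.

We work instead with the log-likelihood ratio $q$ between a candidate and the truth. It is a quadratic polynomial, and its standard deviation under the *untruncated true* Gaussian controls both errors in (1.1). The excess loss of the candidate is exactly the mean of $e^q-1-q$ minus a sampling error. The characteristic function of $q$ bounds the first term from below, and the moment generating function bounds the second from above.

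Both bounds hold however far the candidate is from the truth, and both involve only the true distribution. Hence Theorem 1.1 needs no Hessian, no localization step, and no estimate of the mass of $S$ under another Gaussian. Its proof occupies Sections 2–3.6 and invokes no result from the references.

**Other related works.** The use of anti-concentration to overcome truncation comes from [3]. It was carried over to exponential families in [11]; see [7] for oracle-efficient algorithms.

The closest argument to ours is Lemma 3 of Kontonis, Tzamos and Zampetakis [8]. They compute the variance of the log-density ratio and apply Carbery–Wright to it, comparing total variation distances before and after truncation. Without truncation, Devroye, Mehrabian and Reddad [5, Theorem 1.4] learn sparse models in total variation, with no condition number, by a minimum-distance estimate. Combining these two arguments would give another route to (1.1), with a better power of $\alpha$. That route rests on both Vapnik–Chervonenkis theory and Carbery–Wright, and it does not treat likelihood estimators.

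Our individual tools are classical. Small-ball bounds from characteristic functions go back to Esseen [6]; see [9] for Gaussian quadratics. Tu and Boczar [13] prove Carbery–Wright for *non-negative* Gaussian quadratics, using the Laplace transform and the same product inequality as in Section 3.5. The real-argument estimate follows Laurent and Massart [10]. The net argument and the $\ell_1$ cancellation are textbook material [15].

For regression, the passage from incoherence to a compatibility bound is due to van de Geer and Bühlmann [14], and thresholding the Lasso appears in [12]. Truncated sparse regression with Gaussian design is treated in [4].

## 2 Preliminaries

**Notation.** A *quadratic* is a real polynomial of degree at most two. We write $\nu f=\int f\,d\nu$. For matrices, $\|\cdot\|_1$ is the entrywise norm. Put $\psi(u)=e^u-1-u$. Then
$$\psi(u)\ge\tfrac13\min(|u|,u^2). \tag{2.1}$$
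Indeed, $\psi(u)\ge u^2/2+u^3/6\ge u^2/3$ on $[-1,1]$. Outside this interval, convexity gives $\psi(u)\ge|u|\,\psi(u/|u|)$.

**Truncated Gaussian distribution.** Let $\gamma=\mathcal N(\mu^*,\Sigma^*)$ and $P=\gamma(\,\cdot\mid S)$, and let $P_n$ be the empirical measure of the sample. Truncation enters our estimates only through
$$Pf\le\gamma f/\alpha\qquad\text{for } f\ge0. \tag{2.2}$$

**Gaussian quadratics.** For a quadratic $q$, let $\sigma(q)$ be its standard deviation under $\gamma$. Substitute $x=\mu^*+\Sigma^{*1/2}g$ with $g$ standard normal, so that $q=g^\top Ag+b^\top g+c$ with $A$ symmetric. After a rotation diagonalizing $A$, we have $q-\gamma q=\sum_j\big(a_j(g_j^2-1)+b_jg_j\big)$. Therefore
$$\sigma(q)^2=\sum_j(2a_j^2+b_j^2)=2\|A\|_F^2+\|b\|_2^2. \tag{2.3}$$
For complex $z$ with $\operatorname{Re}(2za_j)<1$ for all $j$, the one-dimensional Gaussian integral gives
$$\gamma e^{z(q-\gamma q)}=\prod_j(1-2za_j)^{-1/2}\exp\Big(-za_j+\frac{z^2b_j^2}{2(1-2za_j)}\Big). \tag{2.4}$$

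## 3 Statistics for Frobenius norm

### 3.1 Finite Population Likelihood

For $\theta=(\mu,\Theta)$ with $\Theta\succ0$, define
$$f_\theta(x)=\tfrac12(x-\mu)^\top\Theta(x-\mu)+\log\int_S e^{-\frac12(y-\mu)^\top\Theta(y-\mu)}\,dy .$$
The truncated density on $S$ is $e^{-f_\theta}$, and $l_n(\theta)=P_nf_\theta$. Let $\theta^*$ be the true parameter and put $q_\theta=f_{\theta^*}-f_\theta$. Since $Pe^{q_\theta}=1$, we have $P\psi(q_\theta)=-Pq_\theta$. Hence
$$l_n(\theta)-l_n(\theta^*)=P\psi(q_\theta)-(P_n-P)q_\theta. \tag{3.1}$$

### 3.2 Useful Lemmas

There is one lemma for each term on the right of (3.1).

**Lemma 3.1 (Growth).** *Every quadratic $q$ satisfies $P\psi(q)\ge\frac16\min(r,r^2)$, where $r=\alpha^2\sigma(q)/100$.*

**Lemma 3.2 (Concentration).** *Let $\eta\in(0,1]$, let $k\ge1$ be an integer, and let $n\ge32\alpha^{-1}\eta^{-2}\big(k\log(10d^2)+\log(1/\delta)\big)$. With probability at least $1-\delta$, all quadratics $q(x)$ with at most $k$ non-constant monomials satisfy*
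$$|(P_n-P)q|\le\eta\,\sigma(q).$$

### 3.3 Error Analysis

Let $U=\{\theta:\sigma(q_\theta)\le\varepsilon/3\}$.

**Lemma 3.3.** *The set $U$ is compact. For every $(\mu,\Theta)\in U$, the pair $(\mu,\Theta^{-1})$ satisfies (1.1).*

*Proof.* Put $M=\Sigma^{*1/2}\Theta\Sigma^{*1/2}$ and $m=\Sigma^{*-1/2}(\mu-\mu^*)$. Up to a constant, $q_\theta=\frac12g^\top(I-M)g+(Mm)^\top g$. By (2.3),
$$\sigma(q_\theta)^2=\tfrac12\|I-M\|_F^2+\|Mm\|_2^2 .$$
If the right side is at most $\varepsilon^2/9$, then $\|I-M\|_F\le\varepsilon/2$, so $M\succeq I/2$. Thus $U$ is a closed ellipsoid in the coordinates $(M,Mm)$. On it, $\|I-M^{-1}\|_F\le2\|I-M\|_F\le\varepsilon$ and $\|m\|_2\le2\|Mm\|_2\le\varepsilon$. These are the two bounds in (1.1). ∎

### 3.4 Proof of Theorem 1.1

Set $\eta=10^{-6}\alpha^4\varepsilon$. For $\theta\notin U$, the number $r$ in Lemma 3.1 satisfies $\min(1,r)\ge\alpha^2\varepsilon/300$. Therefore
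$$P\psi(q_\theta)\ge\frac16\cdot\frac{\alpha^2\sigma(q_\theta)}{100}\cdot\frac{\alpha^2\varepsilon}{300}\ge2\eta\,\sigma(q_\theta)\qquad(\theta\notin U). \tag{3.2}$$

Call $\theta$ *feasible* if $\mathrm{nz}(\Theta)\le s$. A positive definite matrix has a positive diagonal, so $d\le s$. For feasible $\theta$, the quadratic $q_\theta$ thus has at most $2s+d\le3s$ non-constant monomials.

Apply Lemma 3.2 with $k=3s$. By (3.1) and (3.2), with probability at least $1-\delta$, every feasible $\theta\notin U$ has
$$l_n(\theta)-l_n(\theta^*)\ge\eta\,\sigma(q_\theta)>\eta\varepsilon/3. \tag{3.3}$$
The feasible part of $U$ is compact and contains $\theta^*$, and $l_n$ is continuous. So the constrained minimum is attained, and only in $U$. Lemma 3.3 completes the proof. ∎

### 3.5 Proof of Lemma 3.1

We may assume $\sigma=\sigma(q)>0$. Take $z=it$ in (2.4) and put $w_j=1+4t^2a_j^2$. Using $we^{v/w}\ge w+v$, and then $\prod_j(1+u_j)\ge1+\sum_ju_j$ for $u_j\ge0$, we get
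$$|\gamma e^{itq}|^{-4}=\prod_jw_j\,e^{2t^2b_j^2/w_j}\ge\prod_j(1+4t^2a_j^2+2t^2b_j^2)\ge1+2t^2\sigma^2 .$$
In particular, $|\gamma e^{itq}|\le|t\sigma|^{-1/2}$.

Let $G$ be an auxiliary standard normal variable. Then
$$\mathbf 1\{|u|\le r\}\le\sqrt e\,e^{-u^2/(2r^2)}=\sqrt e\;\mathbb E\,e^{iGu/r},\qquad \mathbb E|G|^{-1/2}\le1+\tfrac12\int_{-1}^1|t|^{-1/2}dt=3 .$$
By (2.2) and Fubini's theorem,
$$P(|q|\le r)\le\frac{\sqrt e}{\alpha}\,\mathbb E\,\big|\gamma e^{iGq/r}\big|\le\frac{3\sqrt e}{\alpha}\sqrt{\frac r\sigma}=\frac{3\sqrt e}{10}<\frac12 .$$
On the complementary event, $\psi(q)\ge\frac13\min(r,r^2)$ by (2.1). Since $\psi\ge0$, the lemma follows. ∎

### 3.6 Proof of Lemma 3.2

First fix $q$ with $\gamma q=0$ and $\sigma(q)=1$, and take a real $t$ with $|t|\le1/4$. Each $u=2ta_j$ has $|u|\le1/2$, so $-u-\log(1-u)\le u^2$. The $j$-th factor of (2.4) at $z=t$ is therefore at most $\exp\big(t^2(2a_j^2+b_j^2)\big)$, which gives $\gamma e^{tq}\le e^{t^2}$. Now use $\log y\le y-1$ and (2.2):
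$$\log Pe^{t(q-Pq)}\le P\psi(tq)\le\frac{\gamma\psi(tq)}\alpha\le\frac{e^{t^2}-1}\alpha\le\frac{2t^2}\alpha. \tag{3.4}$$
Markov's inequality with $t=\alpha\eta/8$ yields
$$\Pr\big[(P_n-P)q>\eta/2\big]\le e^{-nt\eta/2+2nt^2/\alpha}=e^{-n\alpha\eta^2/32}.$$

There are at most $2d^2$ non-constant monomials of degree at most two. After centering under $\gamma$, the quadratics in the lemma therefore lie in at most $(2d^2)^k$ linear spaces of dimension at most $k$. On each space, $\sigma$ is a Euclidean norm.

Choose a maximal $\frac12$-separated subset of each unit sphere. It has at most $5^k$ points, because the balls of radius $\frac14$ around them are disjoint and lie in a ball of radius $\frac54$. Except with probability $(10d^2)^ke^{-n\alpha\eta^2/32}\le\delta$, all chosen points satisfy $(P_n-P)q\le\eta/2$.

On this event, let $Z$ be the norm of the linear functional $P_n-P$ on any one of the spaces. Every unit vector is within $\frac12$ of a chosen point, so $Z\le\eta/2+Z/2$. Thus $Z\le\eta$. ∎

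### 3.7 Proof of Proposition 1.2

Translate and rescale so that $\mu^*=0$ and $a=1$. With $\eta$ as in Section 3.4, the penalty parameter becomes $\lambda=\eta/(3\sqrt s)$. Put $\Delta=\Theta-\Theta^*$ and $v=\Theta\mu$. Up to a constant, $q_\theta=-\frac12x^\top\Delta x+v^\top x$. Since $\Sigma^*\succeq I$, (2.3) gives $\sigma(q_\theta)^2\ge\frac12\|\Delta\|_F^2+\|v\|_2^2$.

Apply Lemma 3.2 with $k=1$ and accuracy $\lambda/\kappa$. As $\sigma(x_ix_j)\le2\kappa$ and $\sigma(x_i)\le\kappa$, with probability at least $1-\delta$,
$$(P_n-P)q_\theta\le\lambda(\|\Delta\|_1+\|v\|_1)\quad\text{for all }\theta.$$
Let $T$ be the support of $\Theta^*$; it contains the diagonal. From $\theta^*$ to $\theta$, the penalty grows by at least $\lambda(\|\Delta_{T^c}\|_1-\|\Delta_T\|_1)$. By (3.1) and Cauchy–Schwarz,
$$L_n(\theta)-L_n(\theta^*)\ge P\psi(q_\theta)-\lambda(2\|\Delta_T\|_1+\|v\|_1)\ge P\psi(q_\theta)-3\lambda\sqrt s\,\sigma(q_\theta).$$
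By (3.2), this is positive outside $U$. Conclude as in Section 3.4. ∎

### 3.8 A Remark on the Oracle

Like [1], we have defined the estimators through exact values of $l_n$. The slack in (3.3) shows that finitely many membership queries also suffice for Theorem 1.1, as follows.

Since $P^{\otimes n}\le\alpha^{-n}\gamma^{\otimes n}$, an ordinary compact confidence region for untruncated Gaussian data, at level $1-\alpha^n\delta$, contains $\theta^*$ with probability at least $1-\delta$. Take a fine finite net of its feasible points. The mesh need not depend on $S$: the Gaussian mass of $S$ is continuous in $\theta$ uniformly over $S$, and it is at least $\alpha$ at $\theta^*$.

At each net point, estimate this positive mass to small relative error by querying simulated Gaussian points until enough land in $S$. Return the point with the least estimated $l_n$. No further data are used.

## 4 Sparse Linear Regression

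Let $X\in\mathbb R^{n\times d}$ be fixed, with columns $X_j$. Let $\Omega^*$ have support $K$ of size $k\ge1$. The responses $y_i$ are independent, and $y_i$ has law $\mathcal N((X\Omega^*)_i,1)$ conditioned on $S\subseteq\mathbb R$. Up to a constant, the truncated Lasso objective is the convex function
$$F(\Omega)=\frac1n\sum_i\Big(-y_i(X\Omega)_i+\log\int_Se^{-z^2/2+z(X\Omega)_i}dz\Big)+\lambda\|\Omega\|_1 .$$

### 4.1 Assumptions

We use the four assumptions of [1].

1. *Survival:* each $\mathcal N((X\Omega^*)_i,1)$ gives $S$ mass at least $\alpha$.
2. *Eigenvalue:* $X_K^\top X_K/n\succeq\sigma_{\min}I$, with $\sigma_{\min}>0$.
3. *Incoherence:* $\|(X_K^\top X_K)^{-1}X_K^\top X_j\|_1\le\beta$ for $j\notin K$, with $\beta\in(0,1)$.
4. *Normalization:* $|X_{ij}|\le B$.

### 4.2 Support Recovery

**Theorem 4.1.** *Fix $0<\rho\le1/B$. Put $h=(1-\beta)/4$, $c=1/60000$ and $\lambda=c\alpha^4\sigma_{\min}h^2\rho/(2k)$. Suppose*
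$$n\ge\frac{8B^2\log(2d/\delta)}{\alpha\lambda^2h^2}=\Theta\Big(\frac{B^2k^2\log(2d/\delta)}{\alpha^9\sigma_{\min}^2(1-\beta)^6\rho^2}\Big).$$
*With probability at least $1-\delta$, $F$ has a minimizer, and every minimizer $\hat\Omega$ satisfies $\|\hat\Omega-\Omega^*\|_1<\rho$. Consequently, $\{j:|\hat\Omega_j|>\rho\}$ lies in $K$ and contains every $j$ with $|\Omega_j^*|\ge2\rho$.*

Thresholding $\hat\Omega$ at $\rho$ therefore gives [1, Theorem 1.2], with an arbitrarily small threshold.

The formal version in [1], Theorem 4.5, concerns the unthresholded minimizer. It also assumes that $B^2k/(\alpha^5\sigma_{\min}(1-\beta))$ is sufficiently small. Since $\sigma_{\min}\le B^2$, that ratio is never below $1$. We drop this hypothesis and make no claim about the uniqueness or support of the unthresholded minimizer.

### 4.3 Proof of Theorem 4.1

Let $w=X^\top(y-\mathbb Ey)/n$. Applying (3.4) to each response gives $\mathbb Ee^{tnw_j/B}\le e^{2nt^2/\alpha}$ for $|t|\le1/4$. Take $t=\pm\alpha\lambda h/(4B)$, which is allowed because $\lambda\le\sigma_{\min}\rho\le B$. By Markov's inequality and a union bound, $\|w\|_\infty\le\lambda h$ with probability at least $1-\delta$. Assume this event.

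By convexity, it suffices to prove $F(\Omega^*+\Delta)>F(\Omega^*)$ whenever $\|\Delta\|_1=\rho$. The $i$-th log-likelihood ratio is affine in $y_i$ with slope $(X\Delta)_i$, and $|(X\Delta)_i|\le B\rho\le1$. Apply (3.1) and Lemma 3.1 to each response. Writing $D=\|\Delta_{K^c}\|_1-\|\Delta_K\|_1$, we obtain
$$F(\Omega^*+\Delta)-F(\Omega^*)\ge\frac{c\alpha^4}n\|X\Delta\|_2^2+\lambda(D-h\rho). \tag{4.1}$$

If $D>h\rho$, this is positive. Otherwise, let $X_Kz$ be the orthogonal projection of $X\Delta$ onto the column span of $X_K$. By incoherence,
$$\|z\|_1\ge\|\Delta_K\|_1-\beta\|\Delta_{K^c}\|_1=\tfrac{1-\beta}2\rho-\tfrac{1+\beta}2D\ge h\rho .$$
Hence $\|X\Delta\|_2^2/n\ge\sigma_{\min}\|z\|_2^2\ge\sigma_{\min}h^2\rho^2/k$. Since $D\ge-\rho$, the right side of (4.1) is at least $2\lambda\rho-\lambda(1+h)\rho>0$. ∎

## 5 Conclusion

The sample bound of [1] follows from the identity (3.1) and the integral (2.4). We have not optimized the constants or the power of $\alpha$. The estimator of Theorem 1.1 searches over supports, while the bound for the convex estimator depends on the condition number. Our argument does not decide whether a polynomial-time estimator can achieve the bound of Theorem 1.1.
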